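\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\def\RR{\mathbb{R}}
\def\va{\mathbf{a}}
\def\vb{\mathbf{b}}
\def\vg{\mathbf{g}}
\def\vh{\mathbf{h}}
\def\vp{\mathbf{p}}
\def\vq{\mathbf{q}}
\def\eps{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\inte}{\operatorname{int}}

\title{Which pseudo-convex functions are maximal deviations of generalised rational approximations?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The maximal deviation in Chebyshev approximation by ratios of linear forms is known to be a pseudo-convex function of the coefficients. In this paper we study the converse. Let $F$ be pseudo-convex, with a locally Lipschitz Hessian, on an open convex set. We prove that $F$ is a maximal deviation on every compact convex subset, up to an increasing change of scale, if and only if the domain contains no points $x,y$ with $\nabla^2F(x)(y-x)=\nabla F(x)\neq0$ and $\ip{\nabla F(x)}{y-x}=0$. The position of such points $y$ outside the domain determines how much the denominators have to vary. Near a non-critical point the representation always exists, and adding a constant is the only change of scale needed. Then we apply the construction to general quasi-affine approximation models, and show that the Lipschitz condition cannot be replaced by any weaker modulus of continuity.
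\end{abstract}

\section{Introduction}

Let $I\subset\RR$ be compact and let $f:I\to\RR$, $\vg:I\to\RR^{n+1}$ and $\vh:I\to\RR^{m+1}$ be continuous. The generalised rational approximation problem of Cheney and Loeb~\cite{CL} is
\begin{equation}\label{problem}
\min_{(\va,\vb)\in C}\Psi^f(\va,\vb),\qquad
\Psi^f(\va,\vb)=\max_{t\in I}\left|f(t)-\frac{\ip{\va}{\vg(t)}}{\ip{\vb}{\vh(t)}}\right|,
\end{equation}
where $C=\{(\va,\vb):\ip{\vb}{\vh(t)}\ge1\ \forall t\in I\}$. We call $\Psi^f$ the maximal deviation, and we write
\[
E^f(\vb)=\min_{\va}\Psi^f(\va,\vb)
\]
for the best error that can be achieved with a given denominator.

In~\cite{DSU} D\'iaz Mill\'an, Sukhorukova and Ugon showed that $\Psi^f$ is pseudo-convex for all continuous basis functions, and they based an algorithm on this property. We ask how much is lost when Problem~\eqref{problem} is treated in this way. \emph{Which pseudo-convex functions $F(x)$ can be written as $\Psi^f(\va(x),\vb(x))$, or as $E^f(\vb(x))$, with coefficients that depend affinely on $x$?} An increasing change of scale does not alter a minimisation problem, so we allow $F$ to be replaced by $\varphi\circ F$ with $\varphi$ strictly increasing.

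If the denominator does not depend on $x$, then the maximal deviation is convex. The question is then the classical problem of de Finetti~\cite{deF} and Fenchel~\cite{Fen}: when is $\varphi\circ F$ convex for some $\varphi$? Criteria can be found in~\cite{Fen,Kan,Cro,SZ,CR}. For smooth functions they combine a pointwise condition on the Hessian with a bound that has to hold uniformly along each level set and integrably across the levels. They fail, even locally, for a function as simple as $x_1/x_2$.

At the other extreme, every lower semicontinuous quasi-convex function is a supremum of quasi-affine functions~\cite{DR}. This is applied to approximation in~\cite{DSU2}, but the minorants need not be ratios, or even continuous. Among recent results, Nishioka~\cite{Nis} describes pseudo-convexity by the minorants $F(x)+\alpha(x,y)\ip{\nabla F(x)}{y-x}$ with an unspecified weight $\alpha\ge0$. Pedramfar, Khanna, Quinn and Aggarwal~\cite{PKQA} characterise the suprema of ``tilted affine'' functions, in which the weight takes two fixed values. Our question asks for $1/\alpha$ to be affine in $y$. As far as we know, it has not been considered before.

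In this paper we answer it for functions with a locally Lipschitz Hessian. The only obstruction is pointwise: the domain must not contain a \emph{focal point} of the level sets (Theorem~\ref{main}). Nothing is assumed about the curvature of the level sets, the set of minimisers or the regularity of $\varphi$. We obtain an exact criterion for every bound $\kappa>1$ on the ratio between the values of a denominator. In particular, the pointwise part of Fenchel's criterion is equivalent to representability with denominators arbitrarily close to constants. In the language of fractional programming, the theorem identifies the smooth pseudo-convex programmes which are semi-infinite generalised linear fractional programmes (see~\cite{CFS} for the finite case).

Two of our tools come from the theory of convexification: exponential changes of scale~\cite{Avr}, and the integrability of $\varphi''/\varphi'$ as an obstruction~\cite{Fen,Kan}. The new ingredient is the construction of the denominators in Lemma~\ref{key}.

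Section~2 contains the notation and the preliminaries. In Section~3 we identify maximal deviations with maxima of ratios of affine functions. Section~4 proves the main theorem. In Section~5 we treat more general approximation models. Section~6 gives three examples which show the limits of the results, and Section~7 concludes.

\section{Preliminary results}

In this section we fix the notation and recall two classical facts.

Throughout, $\Omega\subset\RR^d$ is non-empty, open and convex. A \emph{convex body} is a compact convex set with non-empty interior. We write $F\in C^{2,1}(\Omega)$ if $F$ has a locally Lipschitz Hessian. When the point $x$ is clear from the context, we put
\[
u=\nabla F(x),\qquad H=\nabla^2F(x).
\]
A \emph{rescaling} of $F$ on $K$ is a function $\varphi\circ F$, where $\varphi:F(K)\to\RR$ is strictly increasing. A differentiable function $F$ is \emph{pseudo-convex} if $F(y)<F(x)$ implies $\ip{\nabla F(x)}{y-x}<0$.

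\begin{fact}\label{pc}
A differentiable function on $\Omega$ is pseudo-convex if and only if it is quasi-convex and all its critical points are global minimisers. In this case $F(y)\le F(x)$ implies $\ip{\nabla F(x)}{y-x}\le0$.
\end{fact}
\begin{proof}
See \cite[Chapter~3]{CM}.
\end{proof}

\begin{fact}\label{leb}
A Lipschitz convex function $\psi$ on a bounded open interval has a second-order Taylor expansion at almost every point, and the resulting function $\psi''$ is integrable.
\end{fact}
\begin{proof}
Apply Lebesgue's differentiation theorem to the right derivative $\psi'_+$, which is bounded and monotone, and integrate its first-order expansion.
\end{proof}

\begin{definition}
Let $K$ be a convex body and $1\le\kappa\le\infty$. A function $\Phi$ is \emph{$\kappa$-fractional} on $K$ if
\begin{equation}\label{frac}
\Phi(x)=\max_{(p,q)\in\mathcal T}\frac{p(x)}{q(x)}\qquad\forall x\in K,
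\end{equation}
where $\mathcal T$ is a compact set of pairs of affine functions on $\RR^d$ with $q>0$ on $K$ and $\max_Kq\le\kappa\min_Kq$. For $\kappa=\infty$ we simply say \emph{fractional}. A ratio attaining the maximum is \emph{active} at $x$.
\end{definition}

The $1$-fractional functions are the Lipschitz convex functions. By compactness, a fractional function is $\kappa$-fractional for some finite $\kappa$. To verify the definition it is enough to find a bounded set $\mathcal T$ whose denominators have a common positive lower bound on $K$, because we can then take its closure.

For a ratio $R=p/q$ of affine functions and $w=\nabla q/q(x)$, a direct computation gives
\begin{equation}\label{ratio}
R(y)-R(x)=\frac{q(x)}{q(y)}\ip{\nabla R(x)}{y-x},\qquad
\nabla^2R(x)=-\nabla R(x)w^T-w\nabla R(x)^T.
\end{equation}

For a convex set $S$ and $1<\kappa<\infty$ we define the enlargements
\[
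S_\kappa=S+\frac{1}{\kappa-1}(S-S),\qquad S_\infty=S.
\]
If $q$ is affine, $K$ is a convex body and $1<\kappa<\infty$, then
\begin{equation}\label{enl}
\min_{K_\kappa}q=\frac{\kappa\min_Kq-\max_Kq}{\kappa-1}.
\end{equation}

Finally, let $T$ be a compact metric space. A family $(F_t)_{t\in T}$ in $C^{2,1}(\Omega)$ is \emph{regular} if $F_t(x)$, $\nabla F_t(x)$ and $\nabla^2F_t(x)$ are continuous in $(x,t)$, and the Hessians are Lipschitz in $x$ on each compact subset of $\Omega$, uniformly in $t$. A single function is a regular family.

\section{Maximal deviations and fractional functions}

In this section we show that Problem~\eqref{problem} produces exactly the fractional functions, up to an elementary change of scale. An affine map $x\mapsto\vb(x)$ is called \emph{$\kappa$-admissible} on $K$ if
\[
1\le\ip{\vb(x)}{\vh(t)}\le\kappa\ip{\vb(x')}{\vh(t)}\qquad\forall x,x'\in K,\ t\in I.
\]
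For $\kappa=\infty$ this is just the constraint in Problem~\eqref{problem}.

\begin{proposition}\label{direct}
If $\va(\cdot)$ is affine and $\vb(\cdot)$ is $\kappa$-admissible on $K$, then $\Psi^f(\va(x),\vb(x))$ and $E^f(\vb(x))$ are $\kappa$-fractional on $K$.
\end{proposition}
\begin{proof}
Put $q_t(x)=\ip{\vb(x)}{\vh(t)}$. For the first function, take the pairs
\[
\big(\pm(f(t)q_t-\ip{\va(\cdot)}{\vg(t)}),\,q_t\big),\qquad t\in I.
\]
For the second, fix $x$ and give the space of continuous functions on $I$ the norm $\max_t|e(t)|/q_t(x)$. The dual norm of a signed measure $\mu$ is $\int q_t(x)\,d|\mu|(t)$. The number $E^f(\vb(x))$ is the distance from $t\mapsto f(t)q_t(x)$ to the span of the components of $\vg$. By the Hahn--Banach theorem, it is the largest of $0$ and the ratios
\[
\frac{\int f(t)q_t(x)\,d\mu(t)}{\int q_t(x)\,d|\mu|(t)},\qquad |\mu|(I)=1,\quad\int\vg\,d\mu=0.
\]
This set of measures does not depend on $x$. The numerators and denominators form a bounded set of affine functions of $x$. The denominators are at least $1$ on $K$ and inherit the bound $\kappa$.
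\end{proof}

\begin{proposition}\label{realise}
Let $1\le\kappa_0<\kappa\le\infty$ and let $\Phi$ be $\kappa_0$-fractional on $K$. Take $I=[-2,2]$, $n=m=d$ and $f(t)=\min\{1,\max\{0,t\}\}$. For every sufficiently large constant $c$ there are continuous $\vg,\vh$ such that $x\mapsto\hat x=(1,x)$ is $\kappa$-admissible on $K$ and
\[
\Psi^f(\hat x,\hat x)=\Phi(x)+c,\qquad E^f(\hat x)=\frac{\Phi(x)+c}{1+\Phi(x)+c}\qquad\forall x\in K.
\]
\end{proposition}
\begin{proof}
Normalise the pairs in~\eqref{frac} so that $\min_Kq=1$, and let $P$ be a common bound for $|p|$ on $K$. Take $c$ with $c-P\ge1$ and $c\kappa_0+P\le\kappa(c-P)$. Let $\mathcal T'$ be the convex hull of the pairs $(p+cq,q)$. Every $(p,q)\in\mathcal T'$ satisfies, on $K$,
\[
1\le q\le\kappa_0,\qquad c-P\le p\le c\kappa_0+P,\qquad p\le(\Phi+c)q.
\]
At each point of $K$, the last inequality is an equality for some pair.

The compact convex set $\mathcal T'$ is a continuous image of an interval: compose a Peano curve filling a cube that contains $\mathcal T'$ with the orthogonal projection onto $\mathcal T'$. Hence there is a continuous even map $t\mapsto(p_t,q_t)$ from $I$ to $\mathcal T'$ which maps $[1,2]$ onto $\mathcal T'$. Write $p_t(x)=\ip{\hat x}{\vp(t)}$, $q_t(x)=\ip{\hat x}{\vq(t)}$ and $\theta=\min\{1,|t|\}$, and define
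\[
\vg(t)=\theta\vp(t),\qquad
\vh(t)=\begin{cases}\vp(t),&t\ge0,\\(1-\theta)\vp(t)+\theta\vq(t),&t\le0.\end{cases}
\]
These functions are continuous, and the bounds on $p$ and $q$ give $\kappa$-admissibility.

Fix $x\in K$ and put $V=\Phi(x)+c>0$ and $\vb=\hat x$. For $\va=s\hat x$ the absolute deviation is $\theta|1-s|$ when $t\ge0$, and it is at most $|s|p_t(x)/q_t(x)\le|s|V$ when $t\le0$. For an arbitrary $\va$, choose $t\in[1,2]$ with $p_t(x)=Vq_t(x)$ and put $s=\ip{\va}{\vp(t)}/p_t(x)$. The absolute deviations at $t$ and $-t$ are then $|1-s|$ and $|s|V$. Therefore
\[
\Psi^f(s\hat x,\hat x)=\max\{|1-s|,|s|V\},\qquad
E^f(\hat x)=\min_{s}\max\{|1-s|,|s|V\}=\frac{V}{1+V}.
\]
Taking $s=1$ in the first formula completes the proof.
\end{proof}

\section{Focal points and the representation theorem}

In this section we determine which smooth pseudo-convex functions have a fractional rescaling.

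\begin{definition}
Let $F\in C^2(\Omega)$ and $\nabla F(x)\neq0$. A point $y\in\RR^d$ is a \emph{focal point of $F$ at $x$} if
\begin{equation}\label{focal}
\ip{\nabla F(x)}{y-x}=0,\qquad\nabla^2F(x)(y-x)=\nabla F(x).
\end{equation}
It is a \emph{focal point of $F$} if this holds at some non-critical $x\in\Omega$.
\end{definition}

Conditions~\eqref{focal} say that the function $x'\mapsto\ip{\nabla F(x')}{y-x'}$ and its gradient vanish at $x$. Thus $y$ lies on the tangent hyperplane to the level set at $x$ and, to first order, on all the neighbouring tangent hyperplanes. The name is borrowed from the geometry of developable surfaces. By~\eqref{ratio}, the focal points of a non-constant ratio $p/q$ of affine functions are the common zeros of $p$ and $q$. In general,
\begin{equation}\label{far}
\|u\|\le\|H\|\,\|y-x\|
\end{equation}
for every focal point $y$ at $x$.

\subsection{Construction of the ratios}

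We first choose a denominator at each point by a separation argument.

\begin{lemma}\label{key}
Let $(F_t)_{t\in T}$ be a regular family of pseudo-convex functions, $K\subset\Omega$ a convex body and $1<\kappa_0<\infty$. Let $Z\subset K\times T$ be compact. Suppose that, for each $(x,t)\in Z$, we have $\nabla F_t(x)\ne0$ and no focal point of $F_t$ at $x$ lies in $K_{\kappa_0}$. Then there is $M>0$ with the following property. For each $(x,t)\in Z$ there is an affine function $q$, positive on $K$, with $q(x)=1$ and $\max_Kq\le\kappa_0\min_Kq$, such that
\begin{equation}\label{keyineq}
\frac{\ip{\nabla F_t(x)}{y-x}}{q(y)}\le\sigma+M\sigma^2
\qquad\text{for all }y\in K\text{ and }\sigma\ge F_t(y)-F_t(x).
\end{equation}
\end{lemma}
\begin{proof}
We omit the index $t$ and put $L=K_{\kappa_0}\supset K$. By assumption, the affine map
\[
y\mapsto\big(u-H(y-x),\,-\ip{u}{y-x}\big)\in\RR^{d+1}
\]
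does not vanish on $L$. The image of $L$ is compact and convex, so it can be strictly separated from the origin. This gives $(\xi,c)\in\RR^d\times\RR$ with
\begin{equation}\label{sep}
\ip{u}{\xi}-\ip{H\xi+cu}{y-x}>0\qquad\forall y\in L.
\end{equation}
The same $(\xi,c)$ satisfies~\eqref{sep}, with a uniform positive lower bound, at all points of $Z$ near $(x,t)$. Finitely many such neighbourhoods cover $Z$. Taking $y=x$, we see that $\ip{u}{\xi}$ is then bounded away from zero, and we divide $(\xi,c)$ by it. We obtain a choice of $(\xi,c)$ which is bounded on $Z$ and satisfies
\[
\ip{u}{\xi}=1,\qquad q(y):=1-\ip{H\xi+cu}{y-x}>0\quad\forall y\in L.
\]
By~\eqref{enl}, $\max_Kq\le\kappa_0\min_Kq$. In particular $1/\kappa_0\le q\le\kappa_0$ on $K$.

All the constants below are uniform in $(x,t)\in Z$ and $y\in K$. There is $s_0>0$ such that, for $|s|\le s_0$, we have $x+s\xi\in\Omega$, $|cs|\le1/2$ and
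\[
F(x+s\xi)=F(x)+s+O(s^2),\qquad\nabla F(x+s\xi)=u+sH\xi+O(s^2),
\]
where the first remainder is at most $|s|/2$ in absolute value. The second expansion uses the Lipschitz continuity of the Hessian.

Let $|\sigma|\le s_0/2$. By the intermediate value theorem there is $s$ with $|s|\le2|\sigma|$ and $F(x+s\xi)=F(x)+\sigma$. Then $s=\sigma+O(\sigma^2)$. Suppose that $F(y)\le F(x)+\sigma$, and put $N=\ip{u}{y-x}$. Fact~\ref{pc} gives
\begin{align*}
0&\ge\ip{\nabla F(x+s\xi)}{y-x-s\xi}\\
&=N-s+s\ip{H\xi}{y-x}+O(s^2)\\
&=(1-cs)N-sq(y)+O(s^2).
\end{align*}
Hence $N/q(y)\le s+O(s^2)=\sigma+O(\sigma^2)$, which is~\eqref{keyineq}. The left-hand side of~\eqref{keyineq} is bounded, so the inequality also holds for $|\sigma|>s_0/2$ after increasing $M$.
\end{proof}

The quadratic term in~\eqref{keyineq} can be absorbed by a change of scale.

\begin{lemma}\label{scale}
Let $J$ be an interval, $\lambda,\mu\in J$ and $M>0$. Let $\varphi\in C^2(J)$ satisfy $\varphi'>0$, with $\varphi''$ non-decreasing on $J$ and $\varphi''\ge4M\varphi'$ on $J\cap(-\infty,\lambda]$. If a number $\ell$ satisfies $\ell\le\sigma+M\sigma^2$ for all $\sigma\ge\mu-\lambda$, then
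\[
\varphi(\lambda)+\varphi'(\lambda)\ell\le\varphi(\mu).
\]
\end{lemma}
\begin{proof}
Put $\Delta=\mu-\lambda$, $r=4M$ and $D=(\varphi(\mu)-\varphi(\lambda))/\varphi'(\lambda)$. If $\Delta\ge0$, Taylor's formula gives $D\ge\Delta+2M\Delta^2\ge\ell$.

If $\Delta<0$, then $\varphi'(\lambda+s)\le\varphi'(\lambda)e^{rs}$ for $s\in[\Delta,0]$, so $D\ge(e^{r\Delta}-1)/r$. When $r\Delta\ge-2$ we have $e^{r\Delta}\ge(1+r\Delta/2)^2$, and hence $D\ge\Delta+M\Delta^2\ge\ell$. When $r\Delta<-2$ we take $\sigma=-2/r$ and obtain $\ell\le-1/r<D$.
\end{proof}

In particular, taking $\varphi(\lambda)=e^{r\lambda}$ with $r=4M$, we see that~\eqref{keyineq} implies
\begin{equation}\label{expo}
e^{rF_t(y)}\ge e^{rF_t(x)}\left(1+r\,\frac{\ip{\nabla F_t(x)}{y-x}}{q(y)}\right)\qquad\forall y\in K.
\end{equation}
The constant $M$ may blow up near a minimiser. The denominators remain bounded, however, so only the scale has to be adapted.

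\begin{proposition}\label{suff}
Let $F\in C^{2,1}(\Omega)$ be pseudo-convex, $K\subset\Omega$ a convex body and $1<\kappa_0<\infty$. If $K_{\kappa_0}$ contains no focal point of $F$, then some rescaling of $F$ is $\kappa_0$-fractional on $K$.
\end{proposition}
\begin{proof}
Let $F(K)=[\lambda_0,\lambda_1]$. We may assume that $\lambda_0<\lambda_1$. For $\lambda>\lambda_0$, the compact set $\{x\in K:F(x)\ge\lambda\}$ contains no critical point, by Fact~\ref{pc}. Apply Lemma~\ref{key} to these sets along a sequence $\lambda\downarrow\lambda_0$. Since $M$ can always be increased, there is a continuous non-increasing function $\rho:(\lambda_0,\lambda_1]\to(0,\infty)$ such that each $x\in K$ with $F(x)>\lambda_0$ has a denominator $q_x$ as in that lemma, with $M=\rho(F(x))/4$.

Define $\varphi$ by
\[
\varphi''(\lambda)=\exp\Big(-\int_\lambda^{\lambda_1}\rho\Big),\qquad\varphi(\lambda_0)=\varphi'(\lambda_0)=0.
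\]
On $(\lambda_0,\lambda_1]$ the function $\varphi''$ is positive, increasing and bounded, and $\varphi'''=\rho\varphi''$. Therefore
\[
\rho(\lambda)\varphi'(\lambda)\le\int_{\lambda_0}^{\lambda}\rho\varphi''\le\varphi''(\lambda).
\]
It follows that $\varphi''\ge\rho(F(x))\varphi'$ on $(\lambda_0,F(x)]$. Lemma~\ref{scale} now gives
\[
R_x(y):=\varphi(F(x))+\varphi'(F(x))\frac{\ip{\nabla F(x)}{y-x}}{q_x(y)}\le\varphi(F(y))\qquad\forall y\in K.
\]
(If $F(y)=\lambda_0$, apply the lemma with $\mu>\lambda_0$ and let $\mu\downarrow\lambda_0$.) Equality holds at $y=x$. So $\varphi\circ F$ is the maximum of the ratios $R_x$ and the constant $0$. Since $1/\kappa_0\le q_x\le\kappa_0$ on $K$, and $\varphi$, $\varphi'$ and $\nabla F|_K$ are bounded, the corresponding pairs form a bounded set.
\end{proof}

\subsection{Analysis of fractional rescalings}

We now turn to necessity. The function $\varphi$ is not assumed to be smooth, so we first establish the regularity that it must have.

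\begin{lemma}\label{reg}
Let $F\in C^2(\Omega)$ and let a rescaling $\Phi=\varphi\circ F$ have the representation~\eqref{frac} on a convex body $K\subset\Omega$. Let $x_0\in\inte K$ with $\nabla F(x_0)\neq0$. There are a bounded open interval $J\ni F(x_0)$, a subset $J'\subset J$ of full measure and constants $c_1,C_1>0$ such that:
\begin{enumerate}
\item[(a)] $\psi(\lambda)=\varphi(\lambda)+C_1\lambda^2$ is convex and Lipschitz on $J$;
\item[(b)] at every point of $J'$ the function $\varphi$ has a second-order expansion with $\varphi'\ge c_1$, and $\beta=\varphi''/\varphi'$ is integrable on $J$;
\item[(c)] if $x\in\inte K$, $\lambda=F(x)\in J'$, $R=p/q$ is active at $x$ and $w=\nabla q/q(x)$, then $\|w\|\le C_1$, $\nabla R(x)=\varphi'(\lambda)u$, and the matrix
\[
Q=H+uw^T+wu^T+\beta(\lambda)uu^T
\]
is positive semidefinite.
\end{enumerate}
\end{lemma}
\begin{proof}
Inverting $F$ along the line $x_0+\RR\nabla F(x_0)$, we obtain a $C^2$ curve $\gamma:J\to\inte K$ through $x_0$, with bounded first and second derivatives, such that $F(\gamma(\lambda))=\lambda$. On $J$, the function $\varphi$ is the maximum of the functions $(p/q)\circ\gamma$. Their first and second derivatives are uniformly bounded, because $\mathcal T$ is compact. This proves~(a), and compactness also bounds $w$.

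Let $J'$ be the set given by Fact~\ref{leb}. For $x$ and $R$ as in~(c), the function $\Phi-R$ has a second-order expansion at its interior minimiser $x$. Hence
\begin{equation}\label{second}
\nabla R(x)=\varphi'(\lambda)u,\qquad\varphi'(\lambda)H+\varphi''(\lambda)uu^T-\nabla^2R(x)\succeq0.
\end{equation}
Choose $z\in K$ with $F(z)<F(x_0)$, and shrink $J$ so that $\inf J>F(z)$. For $\lambda\in J'$, $x=\gamma(\lambda)$ and $R$ active at $x$, equation~\eqref{ratio} gives
\[
0<\varphi(\inf J)-\Phi(z)\le R(x)-R(z)=\varphi'(\lambda)\frac{q(x)}{q(z)}\ip{u}{x-z}.
\]
The factor multiplying $\varphi'(\lambda)\ge0$ is bounded, so $\varphi'\ge c_1>0$ on $J'$. Now~(b) follows from Fact~\ref{leb}, and~(c) follows from~\eqref{second} and~\eqref{ratio}.
\end{proof}

\begin{proposition}\label{nec}
Let $F\in C^{2,1}(\Omega)$ and $1<\kappa\le\infty$. If some rescaling of $F$ is $\kappa$-fractional on a convex body $K\subset\Omega$, then no focal point of $F$ at a point of $\inte K$ lies in $\inte K_\kappa$.
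\end{proposition}
\begin{proof}
Suppose that $y_0\in\inte K_\kappa$ is a focal point at $x_0\in\inte K$. Every denominator in~\eqref{frac} is non-negative on $K_\kappa$ (by~\eqref{enl} if $\kappa<\infty$) and is not identically zero, so it is positive at $y_0$. By compactness, $q(y_0)/q(x)\ge c_0>0$ for all the denominators and all $x\in K$.

We use the notation of Lemma~\ref{reg} and its proof. For $\lambda\in J'$ put $x=\gamma(\lambda)$ and $\delta=|\lambda-F(x_0)|$, and take a ratio active at $x$. Let $e=u/\|u\|^2$, and let $v$ be the orthogonal projection of $y_0-x_0$ onto $u^\perp$. Since $x$, $u$ and $H$ are Lipschitz functions of $\lambda$, conditions~\eqref{focal} at $x_0$ give
\[
v=y_0-x+O(\delta),\qquad Hv=u+O(\delta).
\]
As $\ip{u}{v}=0$, we obtain
\[
Qv=Hv+\ip{w}{v}u=\frac{q(y_0)}{q(x)}\,u+O(\delta).
\]
Thus, for small $\delta$ and some constant $C_2$,
\[
\ip{Qv}{v}\le C_2\delta,\qquad\ip{Qv}{e}\ge c_0/2,\qquad\ip{Qe}{e}\le\beta(\lambda)+C_2.
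\]
The Cauchy--Schwarz inequality for $Q$ yields
\[
\beta(\lambda)+C_2\ge\frac{c_0^2}{4C_2|\lambda-F(x_0)|}
\]
for almost every $\lambda$ near $F(x_0)$. This contradicts the integrability of $\beta$.
\end{proof}

\subsection{The main result}

\begin{theorem}\label{main}
Let $F\in C^{2,1}(\Omega)$ be pseudo-convex and let $1<\kappa\le\infty$. The following statements are equivalent.
\begin{enumerate}
\item[(i)] $F$ has no focal point in $\Omega_\kappa$.
\item[(ii)] On every convex body $K\subset\Omega$, some rescaling of $F$ equals $\Psi^f(\va(x),\vb(x))$ for some instance of Problem~\eqref{problem}, with $\va(\cdot)$ affine and $\vb(\cdot)$ $\kappa$-admissible.
\item[(iii)] On every convex body $K\subset\Omega$, some rescaling of $F$ equals $E^f(\vb(x))$ for some instance of Problem~\eqref{problem}, with $\vb(\cdot)$ $\kappa$-admissible.
\item[(iv)] On every convex body $K\subset\Omega$, some rescaling of $F$ is $\kappa$-fractional.
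\end{enumerate}
In (ii) and (iii) one can take $n=m=d$, $\va(x)=\vb(x)=(1,x)$, and the fixed piecewise linear function $f$ of Proposition~\ref{realise}.
\end{theorem}
\begin{proof}
Assume~(i) and fix $K$. The compact set $K_\kappa$ lies in the open set $\Omega_\kappa$, so $K_{\kappa_0}\subset\Omega_\kappa$ for some $\kappa_0\in(1,\kappa)$. Propositions~\ref{suff} and~\ref{realise} give~(ii), (iii) and the last assertion. By Proposition~\ref{direct}, each of~(ii) and~(iii) implies~(iv).

If $y_0\in\Omega_\kappa$ is a focal point at $x_0\in\Omega$, there is a convex body $K\subset\Omega$ with $x_0\in\inte K$ and $y_0\in\inte K_\kappa$. Then~(iv) fails by Proposition~\ref{nec}.
\end{proof}

Near a non-critical point there is no obstruction, and the original scale can be kept.

\begin{corollary}\label{local}
Let $F\in C^{2,1}(\Omega)$ be pseudo-convex and let $x_0\in\Omega$ not be a minimiser. Then $F$ itself is fractional on a ball centred at $x_0$. Consequently $F(x)+c=\Psi^f(\hat x,\hat x)$ on this ball, for some constant $c$ and some instance of Problem~\eqref{problem}.
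\end{corollary}
\begin{proof}
By Fact~\ref{pc} and~\eqref{far}, Lemma~\ref{key} applies with $\kappa_0=2$ at all points of a small ball $K$ centred at $x_0$. Let $r$ and $q=q_x\ge1/2$ be as in~\eqref{expo}, and put $N=\ip{\nabla F(x)}{y-x}$. For $x,y$ in a smaller ball we have $r|N|\le1/4$, and so $q_x(y)+rN\ge1/4$. Using~\eqref{expo} and the inequality $\log(1+s)\ge s/(1+s)$ for $s>-1$, we obtain
\[
F(y)\ge F(x)+\frac{N}{q_x(y)+rN},
\]
with equality at $y=x$. The right-hand sides form a bounded family of ratios of affine functions of $y$. The last assertion follows from Proposition~\ref{realise}.
\end{proof}

\begin{corollary}\label{fenchel}
A pseudo-convex function $F\in C^{2,1}(\Omega)$ has a $\kappa$-fractional rescaling on every convex body in $\Omega$, for every $\kappa>1$, if and only if at each non-critical point there is a number $\beta$ with $H+\beta uu^T\succeq0$.
\end{corollary}
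\begin{proof}
The sets $\Omega_\kappa$, $\kappa>1$, cover $\RR^d$. By Theorem~\ref{main}, the first property holds exactly when $F$ has no focal points at all. A point $x$ minimises $F$ on its tangent hyperplane, so the form $H$ is positive semidefinite on $u^\perp$. Hence a vector $v\in u^\perp$ with $\ip{Hv}{v}=0$ satisfies $Hv=\eta u$ for some $\eta$. The focal points at $x$ are exactly the points $x+v/\eta$ with $\eta\neq0$. Their absence means that $\ip{Hv}{u}=0$ for every $v$ in the kernel of the restricted form. By completing the square, this is equivalent to $H+\beta uu^T\succeq0$ for large $\beta$.
\end{proof}

The condition in Corollary~\ref{fenchel} is the pointwise part of the classical criterion for convexification~\cite{Fen,SZ}. No bound on $\beta$ is required here.

\section{General approximation models}

Lemma~\ref{key} was proved for families, so it also applies to nonsmooth functions of maximum type.

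\begin{theorem}\label{family}
Let $(F_t)_{t\in T}$ be a regular family of pseudo-convex functions which have neither critical points nor focal points in $\Omega$. For every convex body $K\subset\Omega$ there is $r>0$ such that
\[
x\mapsto\exp\Big(r\max_{t\in T}\big(F_t(x)+c(t)\big)\Big)
\]
is fractional on $K$ for every continuous $c:T\to\RR$.
\end{theorem}
\begin{proof}
Choose a finite $\kappa_0$ with $K_{\kappa_0}\subset\Omega$, and apply Lemma~\ref{key} with $Z=K\times T$. Multiply~\eqref{expo} by $e^{rc(t)}$. The right-hand sides form a bounded family of ratios which lie below the given function. The ratio indexed by $(x,t)$ touches it at $x$ whenever $t$ attains the maximum at $x$.
\end{proof}

In~\cite{PS,DSU2}, the ratio in Problem~\eqref{problem} is replaced by a general model $G_t(x)$ which is \emph{quasi-affine} in its parameters, that is, both $G_t$ and $-G_t$ are quasi-convex. For smooth models without critical points, this extension produces no new minimisation problems on compact sets of parameters.

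\begin{corollary}
Let $(G_t)_{t\in T}$ be a regular family of quasi-affine functions on $\Omega$ without critical points. For every convex body $K\subset\Omega$ there is $r>0$ with the following property. For every continuous $f_0:T\to\RR$ there are a constant $c$ and an instance of Problem~\eqref{problem} such that
\[
\max_{t\in T}|f_0(t)-G_t(x)|=\frac1r\log\big(\Psi^f(\hat x,\hat x)-c\big)\qquad\forall x\in K.
\]
\end{corollary}
\begin{proof}
Fix $G=G_t$. By Fact~\ref{pc}, both $G$ and $-G$ are pseudo-convex. Hence, for $x,y\in\Omega$,
\begin{equation}\label{plin}
\ip{\nabla G(x)}{y-x}=0\quad\Longrightarrow\quad G(y)=G(x).
\end{equation}
Suppose that $y\in\Omega$ is a focal point of $G$ at $x$, and put $x_s=x+s\nabla G(x)$. By~\eqref{focal}, $\ip{\nabla G(x_s)}{y-x_s}=O(s^2)$. So the projection $y_s$ of $y$ onto the tangent hyperplane at $x_s$ satisfies $y_s=y+O(s^2)$, and it lies in $\Omega$ for small $s$. By~\eqref{plin},
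\[
G(x_s)-G(x)=G(y_s)-G(y)=O(s^2),
\]
which contradicts $\nabla G(x)\neq0$. The functions $G$ and $-G$ have the same focal points, so neither has one in $\Omega$. Apply Theorem~\ref{family} to the family $\pm G_t$ with the constants $\mp f_0(t)$, and then Proposition~\ref{realise}.
\end{proof}

\section{Examples}

This section has three parts. We show that focal points occur for polynomials, that Theorem~\ref{main} does not extend to $\kappa=1$, and that its smoothness assumption cannot be weakened. All the examples are in $\RR^2$, with coordinates $(z,s)$.

\subsection{A polynomial with focal points}

\begin{example}
For some $a\in(1,9)$ the polynomial
\[
F(z,s)=z^8+az^4s^2+s^4
\]
is pseudo-convex on $\RR^2$ and has no fractional rescaling near its minimiser.

To see this, put $X=z^4$ and $Y=s^2$. For the tangent vector $v=(-F_s,F_z)$, a computation gives $\ip{Hv}{v}=16z^2P_a(X,Y)$, where
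\[
P_a=8aX^4+(6a^2+48)X^3Y+(72a-3a^3)X^2Y^2+(8a^2+56)XY^3+12aY^4.
\]
The minimum of $P_a(1,Y)/Y^2$ over $Y>0$ is attained and is continuous in $a\in[1,9]$. It is positive for $a=1$, and it is negative for $a=9$ because $P_9(1,1)=-121$. Fix $a$ for which it is zero.

The set $\{F=1\}$ is then a simple closed regular curve whose curvature does not change sign, so it bounds a convex set. Since $F(\tau z,\tau^2s)=\tau^8F(z,s)$, all the sublevel sets are convex. With $D=\operatorname{diag}(1,2)$ we have Euler's identity $\ip{\nabla F(x)}{Dx}=8F(x)$. Thus the minimiser $0$ is the only critical point, and $F$ is pseudo-convex.

By the choice of $a$, we have $\ip{Hv}{v}=0$ at some point $x$ with positive coordinates. There $Hv=\eta u$ for some $\eta$. Differentiating Euler's identity along $v$ gives
\[
8\eta F(x)=-\ip{u}{Dv}=-F_zF_s\neq0.
\]
So $x+v/\eta$ is a focal point at $x$. The maps $(z,s)\mapsto(\tau z,\tau^2s)$ preserve~\eqref{focal} and bring these two points arbitrarily close to the origin. The claim follows from Proposition~\ref{nec}.
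\end{example}

\subsection{Constant denominators}

The remaining examples use the following construction. Let $G(z,\lambda)$ be of class $C^2$ near the origin and convex in $z$, with $G(0,0)=0$ and $\nabla G(0,0)=0$. By the implicit function theorem, the rule
\begin{equation}\label{implicit}
F(z,s)=\lambda\quad\Longleftrightarrow\quad s=\lambda-G(z,\lambda)
\end{equation}
defines a $C^2$ function on a small open square $\Omega$ centred at the origin. Its sublevel sets $\{s\le\lambda-G(z,\lambda)\}$ are convex, and
\begin{equation}\label{Hv}
u=\frac{(G_z,1)}{1-G_\lambda},\qquad
Hv=\frac{(G_{zz},0)+G_{z\lambda}u}{1-G_\lambda}\quad\text{for }v=(1,-G_z).
\end{equation}
The second formula is the derivative of the first along a level curve. Since $u\ne0$, the function $F$ is pseudo-convex. It has a focal point at $x$ exactly when $G_{zz}=0$ and $G_{z\lambda}\neq0$ there.

It is classical that pointwise conditions do not ensure convexification~\cite{Kan}. We include a short analytic instance for comparison with Corollary~\ref{fenchel}.

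\begin{example}
Take $G=\lambda^2z+\lambda^4z^2$. Here $G_{zz}=0$ only for $\lambda=0$, where $G_{z\lambda}=0$ as well. So $F$ has no focal points, and it has $\kappa$-fractional rescalings for all $\kappa>1$.

Suppose that a rescaling is convex near the origin. It is then $1$-fractional on a smaller square, and Lemma~\ref{reg} applies with $w=0$. At $x=(0,\lambda)$, with $e=(0,1)$, formula~\eqref{Hv} gives $\ip{Qv}{v}=2\lambda^4$ and $\ip{Qv}{e}=2\lambda$, while $\ip{Qe}{e}=\beta(\lambda)+O(1)$. Hence $\beta(\lambda)\ge2\lambda^{-2}-O(1)$, which contradicts integrability.
\end{example}

\subsection{Hessians which are not Lipschitz}

The next result shows that Theorem~\ref{main} and Corollary~\ref{local} both fail for every modulus of continuity weaker than the Lipschitz one. In particular, they fail in $C^{2,\alpha}$ for each $\alpha<1$.

\begin{theorem}
Let $\omega:[0,\infty)\to[0,\infty)$ be continuous, increasing and concave, with $\omega(0)=0$ and $\omega(\tau)/\tau\to\infty$ as $\tau\downarrow0$. There is a pseudo-convex $C^2$ function $F$ on an open square $\Omega$ centred at the origin such that:
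\begin{enumerate}
\item[(a)] $\|\nabla^2F(x)-\nabla^2F(y)\|=O\big(\omega(\|x-y\|)\big)$ on $\Omega$;
\item[(b)] $F$ has neither critical points nor focal points in $\Omega$;
\item[(c)] no rescaling of $F$ is fractional on any neighbourhood of the origin.
\end{enumerate}
\end{theorem}
\begin{proof}
\textbf{Step 1: construction.} Let $\Gamma(\cdot,\theta)$ be the convolution of
\[
z\mapsto\max\{|z|,\,3+\tfrac12z\sin\theta\}
\]
with a smooth even probability density supported in $[-1,1]$. This function is piecewise linear in $z$, and its slopes and its two break points depend smoothly on $\theta$. So $\Gamma$ is smooth. It is convex in $z$ and periodic in $\theta$, and
\begin{equation}\label{Gamma}
\Gamma=3+\tfrac12z\sin\theta\quad\text{for }|z|\le1,\qquad\Gamma=|z|\quad\text{for }|z|\ge7.
\end{equation}
In particular, each derivative of $\Gamma$ of positive order is bounded.

For $k\ge1$, take a smooth function $\chi_k:\RR\to[0,1]$ which is supported in $(2^{-k},2^{1-k})$ and equals $1$ on a non-empty open interval $J_k$. Choose $\tau_k\to0$ so small that, with $\eps_k=\omega(\tau_k)$,
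\begin{equation}\label{choice}
|\chi_k^{(j)}|\le\tau_k^{-j/2}\quad(j=1,2,3),\qquad\frac{|J_k|\,\eps_k}{\tau_k}\to\infty.
\end{equation}
For $|z|\le1$ define
\[
G=\sum_kG_k,\qquad G_k(z,\lambda)=\eps_k\,\chi_k(\lambda)\,\tau_k^2\,\Gamma(z/\tau_k,\lambda/\tau_k).
\]
The derivatives of $\tau^2\Gamma(z/\tau,\lambda/\tau)$ of orders $0,1,2,3$ are $O(\tau)$, $O(\tau)$, $O(1)$ and $O(1/\tau)$ respectively. By the Leibniz rule, the $C^2$ norm of $G_k$ is $O(\eps_k)$ and its third derivatives are $O(\eps_k/\tau_k)$. Between points at distance $\delta$, the Hessian of $G_k$ therefore changes by
\[
O\big(\omega(\tau_k)\min\{1,\delta/\tau_k\}\big)=O(\omega(\delta)),
\]
because $\omega$ is concave and increasing. The supports are disjoint and $\eps_k\to0$. Hence the series converges in $C^2$, and $\nabla^2G$ has modulus of continuity $O(\omega)$. Moreover, $G$ is convex in $z$ and vanishes for $\lambda\le0$.

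Define $F$ by~\eqref{implicit}. Its Hessian is a smooth function of $\nabla G$ and $\nabla^2G$, evaluated at $(z,F(z,s))$, so~(a) holds on a small square. After shrinking the square, (b) follows from~\eqref{far}.

\textbf{Step 2: a flat piece of a level curve determines the slope of the denominator.} Suppose that $\varphi\circ F$ is fractional on $K=[-\varrho,\varrho]^2\subset\Omega$, and apply Lemma~\ref{reg} at the origin. Let $k$ be large, so that $J_k\subset J$, and write $\tau=\tau_k$, $\eps=\eps_k$ and $\Delta=4\pi\tau$. Consider any $\lambda$ with
\begin{equation}\label{good}
\lambda\in J',\qquad[\lambda,\lambda+\Delta]\subset J_k,\qquad\cos(\lambda/\tau)\ge\tfrac12.
\end{equation}
Put
\[
x=(0,\lambda-3\eps\tau^2)\in\inte K,\qquad y=(\varrho,\lambda+\Delta-\eps\tau\varrho)\in K.
\]
By~\eqref{Gamma}, $F(x)=\lambda$ and $F(y)=\lambda+\Delta$. At $(0,\lambda)$ we have
\[
G_\lambda=G_{zz}=0,\qquad|G_z|\le\tfrac12\eps\tau,\qquad\eta:=G_{z\lambda}=\tfrac12\eps\cos(\lambda/\tau)\ge\tfrac14\eps.
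\]
Let $R=p/q$ be active at $x$. By~\eqref{Hv}, $Qv=(\eta+\ip{w}{v})u$, and so $\ip{Qv}{v}=0$. Since $Q$ is positive semidefinite, $Qv=0$. That is, $\ip{w}{v}=-\eta$.

\textbf{Step 3: comparison at $y$.} We have $y-x=\varrho v+(0,N)$, where
\[
N=\ip{u}{y-x}=\Delta+\varrho G_z-\eps\tau\varrho+3\eps\tau^2\ge\Delta-\tfrac32\eps\tau\varrho\ge\Delta\Big(1-\frac{\eps\varrho}{8}\Big).
\]
Also $N=O(\tau)=o(\eps)$. For large $k$ it follows that
\[
0<\frac{q(y)}{q(x)}=1+\ip{w}{y-x}=1-\eta\varrho+O(\tau)\le1-\frac{3\eps\varrho}{16}.
\]
Using~\eqref{ratio}, we obtain
\[
\varphi(\lambda+\Delta)-\varphi(\lambda)\ge R(y)-R(x)=\varphi'(\lambda)N\frac{q(x)}{q(y)}\ge\varphi'(\lambda)\Delta\Big(1+\frac{\eps\varrho}{16}\Big).
\]
For the convex function $\psi$ of Lemma~\ref{reg}, this implies
\[
\psi'_+(\lambda+\Delta)\ge\frac{\psi(\lambda+\Delta)-\psi(\lambda)}{\Delta}\ge\psi'_+(\lambda)+\frac{c_1\eps\varrho}{16}.
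\]
Every open subinterval of $J_k$ of length $8\pi\tau$ contains an interval $[\lambda,\lambda+\Delta]$ satisfying~\eqref{good}. So the total increase of $\psi'_+$ on $J$ is at least
\[
\left\lfloor\frac{|J_k|}{8\pi\tau_k}\right\rfloor\frac{c_1\eps_k\varrho}{16}.
\]
By~\eqref{choice}, this tends to infinity, which is impossible because $\psi$ is Lipschitz. This proves~(c).
\end{proof}

\section{Conclusion}

We have proved a converse to the pseudo-convexity of the maximal deviation. Up to a change of scale, a pseudo-convex function with a locally Lipschitz Hessian comes from generalised rational approximation on every compact convex subset of its domain if and only if the domain contains none of its focal points. Near a non-critical point there is no restriction at all. The focal points outside the domain determine how far from constant the denominators must be, and the smoothness assumption is sharp.

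Two directions remain open. Our basis functions are only continuous, and it would be interesting to know which functions arise from monomials or from Chebyshev systems. For nonsmooth functions, Theorem~\ref{family} gives only a sufficient condition, and the last example shows that a full description has to involve more than focal points.

\end{document}
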